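\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Top}{top}

\begin{document}
\title{A Short Proof of Regret-Optimal Online Caching for Adversarial and
Stochastic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of regret-optimal online caching}
\institute{}
\maketitle

\begin{abstract}
We study a cache that serves one request per time slot and pays for every file
it fetches. Faizal, Singh, Karamchandani and Moharir showed that Follow the
Perturbed Leader (FTPL) with learning rate $\alpha\sqrt t$ has
$\mathcal O(\sqrt T)$ regret for adversarial arrivals and bounded regret for
i.i.d.\ arrivals, switching cost included. We give a short, self-contained proof
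with smaller bounds. The adversarial case reduces to the length of the path
traced by the rescaled request counts, and the stochastic case to the number of
slots in which the cache is not optimal. The same two estimates cover the variant
of FTPL that waits before its first update. For this variant we also show that
the cost of the first update, which the earlier bound leaves out, is unavoidable.
\keywords{Online caching \and Follow the Perturbed Leader \and regret bounds}
\end{abstract}

\section{Introduction}
A cache keeps $C$ out of $L$ files close to a user, and has to choose them before
it sees the next request. A common measure of its performance is regret, the loss
relative to the best fixed choice of files. Regret has been studied both for
requests fixed in advance by an adversary and for requests drawn independently
from an unknown distribution. One would like a single policy that does well in
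both models without being told which one it faces.

The Least Frequently Used (LFU) policy has bounded regret for i.i.d.\ requests
\cite{bura}, but linear regret for adversarial ones \cite{paschos}. FTPL
\cite{hannan,kv} repairs this by adding noise to the request counts.
Bhattacharjee et al.\ \cite{bbs} proved that Gaussian noise gives the optimal
order $\sqrt T$. Their analysis, which builds on \cite{cohen}, bounds the Hessian
of a smoothed potential function.

Mukhopadhyay and Sinha \cite{ms} added a cost for fetching files. When the
learning rate is constant, only the file just requested can enter the cache, and
their count of fetches is short. When the rate is $\alpha\sqrt t$, any file can
enter. They then estimate the requested file and the other files separately, and
obtain an additional term of order $L\sqrt{\log L}\,\log T$.

Faizal et al.\ \cite{fskm} combined this result with a concentration argument to
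show that the rate $\alpha\sqrt t$ is order-optimal in both models, and that no
constant rate is. They also introduced Wait then FTPL (W-FTPL), which avoids most
of the early fetches. Related work applies these policies to service hosting
\cite{prakash}, and studies FTPL caching with predictions \cite{mhaisen} or with
partial observations \cite{mazziane}. The proofs in \cite{ms,fskm} are the
simplest we know of for the combined guarantee.

\subsection{Our contributions}
We reprove the main result of \cite{fskm}, namely its statements on FTPL and
W-FTPL with unrestricted switching. These are parts (c), (d) of Theorem~1 and
parts (b), (c), (d) of Theorem~2 there. The other parts of those theorems are
benchmarks quoted from \cite{bbs,bura,paschos}. Our proof rests on two
observations.

\emph{Rescale the counts.} Dividing all scores by the learning rate does not
change the cache. After this division the noise is fixed, and the counts trace a
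path of $\ell_1$-length at most $3\sqrt T/\alpha$. The expected number of fetches
along any path is at most its length divided by $\sqrt{2\pi}$. This inequality
controls both the switching cost and the lost hits. It replaces the Hessian
estimate and the case analysis over files, and the $\log T$ term disappears.

\emph{Count the wrong slots.} For i.i.d.\ requests, all regret and all fetches
can be charged to slots in which the cache is not optimal. One Chernoff bound,
applied to the requests and the noise together, bounds the number of such slots.
There is no separate analysis of fetches and no weighting by popularity gaps.

Several ingredients are not ours. The one-coordinate step of Lemma~\ref{lem:move}
is the constant-rate argument of \cite[Theorem~3.1]{ms}, and the rescaled counts
appear in the two-file calculation of that paper. What we add is to apply this
step to every coordinate in turn, which makes it valid for a varying rate. The
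telescoping sum in Appendix~\ref{app:adv} is the be-the-leader argument
\cite{kv,hp}. Comparing files in pairs follows \cite{bura,fskm}, and using the
trivial bound until a union bound becomes effective follows \cite{mg}. Beyond
elementary probability, the proofs use only Hoeffding's lemma \cite{hoeffding}.

Two statements of \cite{fskm} need a qualification. The lower bound for constant
rates requires a long enough horizon, and the stochastic bound for W-FTPL holds
only if the first update is not charged. Section~\ref{sec:free} states our
results and explains both points. Section~\ref{sec:restricted} records
consequences for restricted switching. All proofs are in the appendices.

\section{Problem formulation}
We use the model of \cite{fskm}, with $1\le C<L$. Logarithms are natural.

\emph{Cache configuration.} A configuration is an element of the set $\Y$ of
vectors in $\{0,1\}^L$ with exactly $C$ ones. In slot $t$ the policy chooses
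$y_t\in\Y$ from the past requests and its own randomness. The first configuration
is uniformly random and free of charge.

\emph{File requests.} The request in slot $t$ is a standard basis vector $x_t$,
and $X_t=\sum_{\tau<t}x_\tau$ is the vector of counts. Adversarial requests form
an arbitrary sequence fixed in advance. Stochastic requests are i.i.d.\ with mean
$\mu$, where $\mu_1\ge\dots\ge\mu_L$. In that case $y^*$ denotes the
configuration holding files $1,\dots,C$. We write $\Delta_{j,k}=\mu_j-\mu_k$ and,
as the bounds of \cite{fskm} require, assume $\Delta:=\Delta_{C,C+1}>0$.

\emph{Reward and switch cost.} Slot $t$ yields the reward $\ip{y_t}{x_t}$. Moving
from $y$ to $y'$ takes $d(y,y')=\frac12\|y-y'\|_1$ fetches, each of cost $D\ge0$.

\emph{Performance metric.} Let $F_T=\sum_{t<T}\E\,d(y_t,y_{t+1})$. The
adversarial and stochastic regrets are
\begin{align*}
R_A(T,D)&=\sup_{x_1,\dots,x_T}\Bigl\{\max_{y\in\Y}\ip{y}{X_{T+1}}
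          -\sum_{t=1}^T\E\ip{y_t}{x_t}+DF_T\Bigr\},\\
R_S(T,D)&=\sum_{t=1}^T\E\ip{y^*-y_t}{\mu}+DF_T .
\end{align*}
The second expression is the expected difference in hits plus the switching cost,
since $x_t$ is independent of $y_t$.

\section{Policies}
For $v\in\mathbb R^L$, let $\Top(v)\in\Y$ mark the $C$ largest coordinates of
$v$, so that it maximizes $\ip{y}{v}$ over $\Y$. Ties have probability zero
wherever we use this notation.

\subsection{Follow The Perturbed Leader (FTPL)}
FTPL($\eta_t$) draws one standard Gaussian vector $\gamma\in\mathbb R^L$,
independently of the requests, and plays
\begin{equation}\label{eq:ftpl}
y_t=\Top(X_t+\eta_t\gamma)=\Top(X_t/\eta_t+\gamma).
\end{equation}
Unless another rate is named, $\eta_t=\alpha\sqrt t$ with $\alpha>0$.

\subsection{Wait then FTPL (W-FTPL)}
Given a waiting time $t'\ge1$, W-FTPL keeps its random initial configuration,
drawn independently of $\gamma$, in all slots $t\le t'$. It plays \eqref{eq:ftpl}
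afterwards. Each file it needs at the first update is absent with probability
$1-C/L$, so this update has expected cost
\[
\Lambda:=DC(1-C/L).
\]

\section{Unrestricted switching with switching cost}\label{sec:free}

\subsection{Adversarial requests}
\begin{theorem}\label{thm:adv}
Let $B=\alpha C\sqrt{2\log(eL/C)}+\dfrac{2+3D}{\alpha\sqrt{2\pi}}$. For every
$T\ge1$:
\begin{enumerate}[label=(\alph*)]
\item FTPL satisfies $R_A(T,D)\le B\sqrt T$.
\item W-FTPL satisfies $R_A(T,D)\le B\sqrt T+t'+\Lambda$.
\end{enumerate}
\end{theorem}

Part (a) is the bound $c_1\sqrt T+c_2\ln T+c_3$ of \cite[Theorem~4.1]{ms} and
\cite[Theorem~1(c)]{fskm}, with $c_1=B$ and $c_2=c_3=0$. Part (b) is an explicit
form of the $\mathcal O(\sqrt T)$ bound in \cite[Theorem~1(d)]{fskm}. Both are
proved in Appendix~\ref{app:adv}.

The order $\sqrt T$ is optimal for $L\ge2C$, by a standard argument. If requests
are uniform on $2C$ files, every policy has at most $T/2$ expected hits. Split
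these files into two halves. The better half has $T/2+\frac12\E|S_T|$ expected
hits, where $S_T$ is a simple random walk and $\E|S_T|=\Theta(\sqrt T)$. The
sharper lower bound $\sqrt{CT/(2\pi)}-\Theta(1/\sqrt T)$ is
\cite[Theorem~2]{bbs}.

\subsection{Stochastic requests}
\begin{theorem}\label{thm:sto}
Let $\kappa=(2+8\alpha^2)/\Delta^2$.
\begin{enumerate}[label=(\alph*)]
\item If $L=2$, $C=1$ and $T\ge2\eta/\Delta$, then FTPL with constant rate
$\eta>0$ satisfies $R_S(T,0)\ge\eta/5$.
\item For every $T$, FTPL satisfies
\[
R_S(T,D)\le3(1+2DC)\,\kappa\log L .
\]
\item For every $T$ and every $t'\ge1$, W-FTPL satisfies
\[
R_S(T,D)\le\Lambda+(1-C/L)\,t'+(1+2DC)\,L^2\kappa\,e^{-t'/\kappa}.
\]
\item If $T\ge D/\Delta$, every policy satisfies $R_S(T,D)\ge\Lambda$.
\end{enumerate}
\end{theorem}

Part (a) shows that the rate $\eta=\alpha\sqrt T$, tuned for the adversarial
case, has stochastic regret $\Omega(\sqrt T)$. It improves the bound
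$\frac\eta4e^{-((1+\eta)/\eta)^2}\le\frac{\eta}{4e}$ of
\cite[Theorem~2(b)]{fskm}. The condition on $T$ is not stated there, but the
proof there uses it by summing over the first $2\eta/\Delta$ slots. Some
condition is needed, because $R_S(T,0)\le T$. Our proof is in
Appendix~\ref{app:const}.

Part (b) gives regret bounded in $T$. To compare constants, put
$m=\max\{8,32\alpha^2\}/\Delta^2$ and note that $m\ge2\kappa$. The bound of
\cite[Theorem~2(c)]{fskm} is
\[
(1+DC)\,t_0+\Bigl(1+\frac D\Delta\Bigr)\frac{8+32\alpha^2}{\Delta},
\qquad t_0=3m\log L .
\]
Ours is at most $(1+2DC)\,t_0/2$, which is less than the first term alone. The
proof is in Appendix~\ref{app:ftpl}.

Part (c) covers every waiting time. The choice in \cite[Theorem~2(d)]{fskm} is
$t'=\max\{m\log(L^3/2),w\}$, where $w=u(\log D)^{1+\beta}$ with $u,\beta>0$ and
$D\ge1$. The bound stated there is
\begin{equation}\label{eq:old}
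t'+\frac{16+64\alpha^2}{\Delta}
+2L^3D\Bigl(\frac{8}{\Delta^2}e^{-w\Delta^2/8}
+\frac{32\alpha^2}{\Delta^2}e^{-w\Delta^2/(32\alpha^2)}\Bigr).
\end{equation}
For this $t'$ we have $t'\ge2\kappa\log(L^3/2)\ge\kappa$, and hence
$L^2\kappa e^{-t'/\kappa}\le4\kappa/L^4\le t'/L$. Also
$\kappa e^{-t'/\kappa}\le me^{-w/m}$. Part (c) therefore gives
\[
R_S(T,D)-\Lambda\le t'+2L^3D\,me^{-w/m}.
\]
This is less than \eqref{eq:old}, since $me^{-w/m}$ is one of the two terms in
the bracket. The proof of part (c) is in Appendix~\ref{app:wait}.

Part (d), proved in the same appendix, shows that $\Lambda$ cannot be dropped.
The expression \eqref{eq:old} is independent of $T$ and is
$\mathcal O((\log D)^{1+\beta})$ as $D\to\infty$, whereas $\Lambda$ is linear in
$D$. Thus \eqref{eq:old} is false for large $D$ and $T$ if every fetch is
charged. The proof in \cite{fskm} counts fetches only after the first update.
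With that convention the term $\Lambda$ is absent from part (c), and we recover
\eqref{eq:old} in full. If every fetch is charged, W-FTPL is within
$\mathcal O((\log D)^{1+\beta})$ of the best possible regret for all
$T\ge D/\Delta$.

\section{Restricted switching}\label{sec:restricted}
The same estimates apply when updates are allowed only at prescribed times.
Divide the horizon into blocks of lengths $r_1,\dots,r_s$, and let
$t_i=r_1+\dots+r_{i-1}$. Restricted FTPL holds the configuration $y_{t_i+1}$ of
\eqref{eq:ftpl} throughout block $i$.

\begin{theorem}\label{thm:res}
Restricted FTPL satisfies the following bounds.
\begin{enumerate}[label=(\alph*)]
\item For stochastic requests,
\[
R_S(T,D)\le r_1+\sum_{i=2}^s r_i\sum_{j\le C<k}\Delta_{j,k}\,
e^{-t_i\Delta_{j,k}^2/(2+8\alpha^2)}+6DC\kappa\log L .
\]
If all blocks have length $r$, then $R_S(T,D)\le r+(2+6DC)\kappa\log L$.
\item For adversarial requests,
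\[
R_A(T,D)\le\alpha C\sqrt{2T\log(eL/C)}
+\frac1{\alpha\sqrt{2\pi}}\Bigl(\sum_{i=1}^s\frac{r_i^2}{\sqrt{t_i+1}}
+3D\sqrt T\Bigr).
\]
\end{enumerate}
\end{theorem}

For $D=0$, these bounds imply Theorems~3(b) and~5(b) of \cite{fskm}, and give
Theorem~4 there up to a constant factor. The case $D>0$ was left as future work
in that paper. The proof is in Appendix~\ref{app:res}. We do not revisit the
lower bounds for this setting.

\section{Conclusion}
The guarantees for anytime FTPL caching follow from two quantities: the length of
the path $X_t/\eta_t$, and the expected number of slots with a non-optimal cache.
Working with them shortens the proofs, makes the adversarial switching cost
independent of the library size, and identifies the leading term in $D$ of the
stochastic regret.

We leave two questions aside. (1) We have not optimized the dependence on
$\Delta$ in Theorem~\ref{thm:sto}(b). (2) We do not determine whether
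Theorem~\ref{thm:res}(b) is tight for unequal blocks.

\appendix
\section{Proof of Theorem \ref{thm:adv}}\label{app:adv}
Throughout the appendices, $y_t$ is the FTPL configuration \eqref{eq:ftpl} unless
we say otherwise. In this section the request sequence is fixed.

\begin{lemma}\label{lem:move}
For all $z,z'\in\mathbb R^L$,
\[
\E\,d\bigl(\Top(z+\gamma),\Top(z'+\gamma)\bigr)\le\frac{\|z-z'\|_1}{\sqrt{2\pi}}.
\]
\end{lemma}
\begin{proof}
Change one coordinate at a time. By the triangle inequality for $d$, we may
assume that $z$ and $z'$ differ only in coordinate $i$. Condition on the scores
of the other files, and let $\theta$ be the $C$th largest of them. Both
configurations contain the best $C-1$ of these files. The last place goes to file
$i$ if its score exceeds $\theta$, and to the file with score $\theta$ otherwise.
So $d=1$ if $\gamma_i$ lies between $\theta-z_i$ and $\theta-z_i'$, and $d=0$ if
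not. The density of $\gamma_i$ is at most $1/\sqrt{2\pi}$. \qed
\end{proof}

\emph{Fetches.} Since $\|X_t\|_1\le t$ and
$t^{-1/2}-(t+1)^{-1/2}\le\frac12t^{-3/2}$,
\[
\Bigl\|\frac{X_{t+1}}{\eta_{t+1}}-\frac{X_t}{\eta_t}\Bigr\|_1
\le\frac1{\eta_{t+1}}+t\Bigl(\frac1{\eta_t}-\frac1{\eta_{t+1}}\Bigr)
\le\frac3{2\alpha\sqrt t}.
\]
Lemma~\ref{lem:move} and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give
\begin{equation}\label{eq:fetch}
F_T\le\frac{3\sqrt T}{\alpha\sqrt{2\pi}}.
\end{equation}

\emph{Hits.} Let $y_t^+=\Top(X_{t+1}+\eta_t\gamma)$ be the configuration that
FTPL would choose if it saw $x_t$ in advance. Put
\[
G=\max_{y\in\Y}\ip{y}{\gamma},\qquad
U_t=\max_{y\in\Y}\ip{y}{X_{t+1}+\eta_t\gamma},
\]
with $\eta_0=0$, so that $U_0=0$. Then
\begin{align*}
U_t&=\ip{y_t^+}{X_t+\eta_{t-1}\gamma}+\ip{y_t^+}{x_t}
     +(\eta_t-\eta_{t-1})\ip{y_t^+}{\gamma}\\
   &\le U_{t-1}+\ip{y_t^+}{x_t}+(\eta_t-\eta_{t-1})G .
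\end{align*}
Sum over $t$ and take expectations. As $\E\gamma=0$, we have
$\E U_T\ge\max_y\ip{y}{X_{T+1}}$, and so
\begin{equation}\label{eq:btl}
\max_{y\in\Y}\ip{y}{X_{T+1}}-\sum_{t=1}^T\E\ip{y_t}{x_t}
\le\eta_T\,\E G+\sum_{t=1}^T\E\ip{y_t^+-y_t}{x_t}.
\end{equation}
Now $\ip{y_t^+-y_t}{x_t}\le d(y_t,y_t^+)$. By Lemma~\ref{lem:move} with
$z=X_t/\eta_t$ and $z'=X_{t+1}/\eta_t$, its expectation is at most
$1/(\eta_t\sqrt{2\pi})$. The last sum in \eqref{eq:btl} is therefore at most
$2\sqrt T/(\alpha\sqrt{2\pi})$.

Finally, $G$ is a maximum of $\binom LC\le(eL/C)^C$ centered Gaussians of
variance $C$. Jensen's inequality gives
$e^{\lambda\E G}\le(eL/C)^Ce^{\lambda^2C/2}$ for $\lambda>0$. Taking
$\lambda=\sqrt{2\log(eL/C)}$ yields $\E G\le C\sqrt{2\log(eL/C)}$. Adding $D$
times \eqref{eq:fetch} to \eqref{eq:btl} proves part (a).

For part (b), run W-FTPL and FTPL with the same $\gamma$. W-FTPL loses at most
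$t'$ hits while it waits, pays $\Lambda$ in expectation for its first update, and
then agrees with FTPL. \qed

\section{Proof of part (a) of Theorem \ref{thm:sto}}\label{app:const}
Generate each request as follows. With probability $\Delta$ it is forced to be
file~1, and otherwise it is chosen by a fair coin. After $n$ requests the count
of file~1 exceeds that of file~2 by $N+S$, where $N$ is the number of forced
requests and $S$ is symmetric given $N$. File~2 is cached in slot $n+1$ when
$Z:=\eta(\gamma_2-\gamma_1)>N+S$. The variable $Z$ is symmetric, is independent
of $(N,S)$, and has density at most $1/(2\sqrt\pi\eta)$. Since $\E N=n\Delta$,
\[
\Prob(Z>N+S)\ge\tfrac12\Prob(Z>N)
\ge\frac14\Bigl(1-\frac{n\Delta}{\sqrt\pi\eta}\Bigr)_+ .
\]
Each slot in which file~2 is cached costs $\Delta$. We compare the sum over
$0\le n<T$ with an integral, and use $T\Delta\ge2\eta>\sqrt\pi\eta$, to get
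\[
R_S(T,0)\ge\frac14\int_0^{T\Delta}\Bigl(1-\frac v{\sqrt\pi\eta}\Bigr)_+dv
=\frac{\sqrt\pi\,\eta}8>\frac\eta5 . \tag*{\qed}
\]

\section{Proof of part (b) of Theorem \ref{thm:sto}}\label{app:ftpl}
Call slot $t$ \emph{wrong} if $y_t\ne y^*$, and let $p_t$ be the probability of
this event. Clearly
\[
\ip{y^*-y_t}{\mu}\le\ind\{y_t\ne y^*\},\qquad
d(y_t,y_{t+1})\le C\,\ind\{y_t\ne y^*\}+C\,\ind\{y_{t+1}\ne y^*\}.
\]
Hence, for every $n\ge0$,
\begin{equation}\label{eq:charge}
\sum_{t>n}\E\bigl[\ip{y^*-y_t}{\mu}+D\,d(y_t,y_{t+1})\bigr]
\le(1+2DC)\sum_{t>n}p_t .
\end{equation}
All terms on the left are nonnegative.

\begin{lemma}\label{lem:wrong}
For every $n\ge0$, we have $p_{n+1}\le\frac14L^2e^{-n/\kappa}$.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial, so let $n\ge1$. For $j\le C<k$, let $Z_{j,k}$ be the
score of file $k$ minus that of file $j$ in the vector
$X_{n+1}+\eta_{n+1}\gamma$. It is a sum of $n$ independent variables in $[-1,1]$
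of mean $-\Delta_{j,k}$, and an independent centered Gaussian of variance
$2\alpha^2(n+1)\le4\alpha^2n$. Hoeffding's lemma states that
$\E e^{\lambda(V-\E V)}\le e^{\lambda^2/2}$ for $V\in[-1,1]$. With
$\lambda=\Delta_{j,k}/(1+4\alpha^2)$ it gives
\begin{equation}\label{eq:pair}
\Prob(Z_{j,k}\ge0)\le\E e^{\lambda Z_{j,k}}
\le e^{-n\lambda\Delta_{j,k}+n\lambda^2(1+4\alpha^2)/2}
=e^{-n\Delta_{j,k}^2/(2+8\alpha^2)}.
\end{equation}
This is at most $e^{-n/\kappa}$. If slot $n+1$ is wrong, then $Z_{j,k}\ge0$ for
one of the $C(L-C)\le L^2/4$ pairs. \qed
\end{proof}

We have
\begin{equation}\label{eq:int}
\int_0^\infty\min\bigl\{1,\tfrac14L^2e^{-v/\kappa}\bigr\}\,dv
=\kappa\bigl(1+\log(L^2/4)\bigr)\le2\kappa\log L .
\end{equation}
The integrand is nonincreasing, so Lemma~\ref{lem:wrong} gives
\begin{equation}\label{eq:count}
\sum_{t\ge1}p_t\le1+2\kappa\log L\le3\kappa\log L,
\end{equation}
where we used $\kappa\ge2$ and $L\ge2$. Now apply \eqref{eq:charge} with $n=0$.
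\qed

\section{Proof of parts (c) and (d) of Theorem \ref{thm:sto}}\label{app:wait}
For part (c), let $n=\lfloor t'\rfloor$. A uniformly random cache has hit
probability $C/L$, so each of the first $n$ slots costs at most $1-C/L$. The
first update costs $\Lambda$. Everything after it is bounded by
\eqref{eq:charge}, and Lemma~\ref{lem:wrong} gives
\[
\sum_{t>n}p_t\le\frac{L^2}4\int_{n-1}^\infty e^{-v/\kappa}\,dv
=\frac{L^2}4\,\kappa\,e^{-(n-1)/\kappa}\le L^2\kappa\,e^{-t'/\kappa}.
\]
The last step uses $n-1>t'-2$ and $e^{2/\kappa}\le e<4$. Adding the three
contributions proves part (c).

For part (d), let $y_t$ be the configurations of an arbitrary policy. Pairing the
missing files of $y^*$ with the files that replace them shows that
$\ip{y^*-y_t}{\mu}\ge\Delta\,d(y_t,y^*)$. A file of $y^*$ that is absent in
slot~1 is either fetched by slot $T$, at cost $D$, or absent in all $T$ slots, at
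cost at least $T\Delta\ge D$. The expected number of such files is $C(1-C/L)$.
\qed

\section{Proof of Theorem \ref{thm:res}}\label{app:res}
Restricted FTPL visits a subsequence of the configurations of FTPL. By the
triangle inequality it makes no more fetches than FTPL does. Its expected number
of fetches is thus bounded by \eqref{eq:fetch} for adversarial requests, and by
$2C\sum_tp_t\le6C\kappa\log L$ for stochastic ones, using \eqref{eq:count}. It
remains to treat $D=0$.

For part (a), the first block costs at most $r_1$. Pairing files as in
Appendix~\ref{app:wait}, each slot of block $i\ge2$ costs at most
$\sum_{j\le C<k}\Delta_{j,k}\Prob(Z_{j,k}\ge0)$, taken at $n=t_i$. Now apply
\eqref{eq:pair}. For blocks of equal length $r$, the regret is at most
$r\sum_ip_{t_i+1}$, which is at most $r+2\kappa\log L$ by Lemma~\ref{lem:wrong}
and \eqref{eq:int}.

For part (b), regard block $i$ as a single slot with rate $\eta_{t_i+1}$. Its
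request vector is the sum of its $r_i$ requests. The derivation of \eqref{eq:btl}
is unchanged, and the last rate is at most $\eta_T$. Term $i$ of the last sum in
\eqref{eq:btl} is at most $r_i$ times the expected distance $d$ between the two
configurations. By Lemma~\ref{lem:move}, that expected distance is at most
$r_i/(\eta_{t_i+1}\sqrt{2\pi})$. Summing over $i$ completes the proof. \qed

\end{document}
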